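\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[top=2cm, bottom=2cm, left=2.2cm, right=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mirr}{\M_d^{\textnormal{irr}}}
\newcommand{\lazy}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pistar}{\pi_\star}
\newcommand{\gammaps}{\gamma_{\textnormal{ps}}}
\newcommand{\thit}{t_{\textnormal{hit}}}
\newcommand{\tcov}{t_{\textnormal{cov}}}
\newcommand{\tk}{t_{\textnormal{cov}}^{(k)}}
\newcommand{\bk}{\mathbf{k}}

\title{\vspace{-2cm}On the sample complexity of estimating cover times\\ from a single trajectory}
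\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fried and Wolfer asked how the cover time and the $k$-cover time of an unknown irreducible Markov chain can be estimated from a single trajectory. We determine the sample complexity of this problem up to universal constants. For $d$ states, relative error $\eps$ and confidence $1-\delta$, it is
$$\min\left\{\tk,\frac{\thit\ln d}{\eps^2}\right\}+\frac{\thit\ln(1/\delta)}{\eps^2},$$
where $\thit$ is the maximal hitting time. The estimator decides by itself when to stop, and it needs neither reversibility nor aperiodicity. The coefficient of $\tk$ in its running time can be made arbitrarily close to $1$, which is optimal. Thus, when $\thit$ is small compared to the cover time, essentially one covering suffices to estimate the cover time and to certify the estimate.
\end{abstract}

\section{Introduction}

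For how long must one watch an unknown Markov chain in order to learn its transition matrix, or to test it against a reference chain? The known answers involve parameters of the chain itself. For ergodic chains, \citet{wk20,wk21} gave bounds in terms of mixing parameters and the minimum stationary probability. \citet{cdl} treated all irreducible chains by means of the \emph{$k$-cover time} $\tk$. This is the expected time needed to visit every state $k$ times, from the worst initial state. For $k=1$ it is the cover time $\tcov$.

An observer can use such a bound only if its parameters can be read off the data. \citet{fw} showed that the pseudo spectral gap approach remains fully empirical for periodic chains, by passing to a lazy version of the chain. They noted that no comparable method was available for $\tk$, and they left the estimation of the cover time from a single trajectory as an open question. This work answers the question for every $k$, with matching upper and lower bounds.

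Let us first describe the difficulty informally. The obvious approach is to time coverings. Every covering passes through every state $x$, so one may record how long the chain takes to cover from each $x$, average over many coverings, and maximize over $x$. A union bound shows that order $\tk\ln(d/\delta)/\eps^2$ steps suffice. But then predicting the length of an experiment takes many times longer than performing it. Doing better raises three questions.

\begin{enumerate}
\item[(a)] The duration of a covering is close to its mean when the maximal hitting time $\thit$ is small compared to that mean. However, $\thit$ is an unknown maximum over all pairs of states. Can one covering certify that it is small?
\item[(b)] The cover time is a maximum over $d$ initial states, and the observer cannot restart the chain. Must this maximum cost a factor of $\ln d$?
\item[(c)] When can $\tk$ be estimated long before every state has been visited $k$ times?
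\end{enumerate}

Our first main result addresses all three. A \emph{sequential estimator} reads the trajectory, stops after a random number $S$ of steps, and outputs a number (Definition \ref{def:est}). It knows the state space and nothing else about the chain. We write $\Mirr$ for the set of irreducible transition matrices on $d\geq2$ states.

\begin{theorem}\label{thm:upper}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all $d\geq2$, $k\in\N$, $\eps\in(0,1/2]$ and $\delta\in(0,1/4]$ there is a sequential estimator $(S,\hat\theta)$ such that, for every $M\in\Mirr$ and every initial state, with probability at least $1-\delta$,
$$\left|\frac{\hat\theta}{\tk}-1\right|<\eps\qquad\text{and}\qquad
S\leq\min\left\{(1+\eta)\tk,\;C_\eta\frac{\thit\ln d}{\eps^2}\right\}+C_\eta\frac{\thit\ln(1/\delta)}{\eps^2}.$$
\end{theorem}

In particular, the cover time is estimated within $(1+\eta)\tcov+C_\eta\thit\ln(1/\delta)/\eps^2$ steps. Accuracy and confidence are paid for in hitting times rather than cover times, and $d$ does not appear.

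Our second main result shows that the bound has the right order in all parameters simultaneously, even for an observer who is given bounds on $\thit$ and $\tk$ in advance. Let
$$\M_{\bar h,\bar\theta}=\{M\in\Mirr\mid \thit\leq\bar h,\;\tk\leq\bar\theta\},$$
and let $m_0(\eps,\delta,\M_{\bar h,\bar\theta})$ be the minimax trajectory length for estimating $\tk$ over this class.

\begin{theorem}\label{thm:minimax}
There are universal constants $c,C,K>0$ such that the following holds. Let $d\geq2$, $k\in\N$, $\eps\in(0,1/2]$ and $\delta\in(0,1/4]$, and suppose that
\begin{equation}\label{eq:range}
\bar h\geq Kd,\qquad\bar\theta\geq Kkd,\qquad\bar h\leq\bar\theta\leq\bar h(k+\ln d).
\end{equation}
Then
$$c\leq\frac{m_0(\eps,\delta,\M_{\bar h,\bar\theta})}{\min\{\bar\theta,\;\bar h\eps^{-2}\ln d\}+\bar h\eps^{-2}\ln(1/\delta)}\leq C.$$
\end{theorem}

Up to constant factors, the pair $(\thit,\tk)$ of every irreducible chain satisfies (\ref{eq:range}); see Section \ref{sec:pre}. So the theorem covers the whole range of parameters. It also answers question (c): extrapolation saves more than a constant factor precisely when $\bar\theta$ is much larger than $\bar h\ln(d/\delta)/\eps^2$.

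Our third main result answers question (a) and is the first step of the estimator. A union bound over states would require order $\thit\ln d$ steps, which can be much more than $\tcov$.

\begin{theorem}\label{thm:hit}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all $d\geq2$ and $\delta\in(0,1/4]$ there is a sequential estimator $(S,\hat h)$, with $\hat h\in\N$, such that, for every $M\in\Mirr$ and every initial state, with probability at least $1-\delta$,
$$\thit\leq\hat h\leq C_\eta\thit\qquad\text{and}\qquad S\leq(1+\eta)\tcov+C_\eta\thit\ln(1/\delta).$$
\end{theorem}

Our last result gives lower bounds on individual chains.

\begin{theorem}\label{thm:one}
Let $\eps\in(0,1/2]$ and $\delta\in(0,1/4]$. Let $(S,\hat\theta)$ be a sequential estimator such that $\PP(|\hat\theta/\tk-1|<\eps)\geq1-\delta$ for every $M\in\Mirr$ and every initial state.
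\begin{enumerate}
\item[(a)] If all entries of $M$ equal $1/d$, then $\PP(S\leq m)\leq2\delta+\frac12\left(e^{m/(d-1)}/(d-1)\right)^{1/2}$ for all $m\in\N$.
\item[(b)] Every $M\in\Mirr$ has an initial state from which $\PP(S\leq m)\leq2\delta+m/\thit$ for all $m\in\N$.
\end{enumerate}
\end{theorem}

The chain in (a) has $\thit=d$ and $\tcov\sim d\ln d$. Hence the coefficient $1+\eta$ in Theorem \ref{thm:upper} cannot be replaced by a constant smaller than $1$. By (b), for fixed $\eps$ and $\delta$, our estimator is within a factor $O(\ln d)$ of the best possible on every single chain, for the worst initial state. We do not claim optimality up to a constant chain by chain, and we have not tried to optimize the constants $C_\eta$.

Section \ref{sec:pre} contains notation and concentration inequalities. Section \ref{sec:main} constructs the estimators, and Section \ref{sec:cost} proves the lower bounds. The concentration inequalities are proved in the Appendix.

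\subsection{Related literature}

Fully empirical inference from one trajectory has mostly concerned mixing parameters. \citet{hsu} estimated the absolute spectral gap of a reversible chain. \citet{wk19,wk24} estimated the pseudo spectral gap $\gammaps$ and the minimum stationary probability $\pistar$ of an ergodic chain, with trajectory lengths of order at least $1/(\gammaps\pistar)$. \citet{fw} extended the estimation of $\pistar$ to periodic chains. Remark \ref{rem:lazy} compares these parameters with ours.

\citet{cdl} related $\tk$ to $\tcov+k/\pistar$, up to a constant factor for reversible chains and up to a logarithmic factor in general. Such comparisons cannot give a small relative error. Multiple coverings go back to \citet{wz}, whose blanket time conjecture was proved by \citet{dlp}. \citet{hp} recently showed that $\tk$ increases with the laziness of the chain. For a known graph, \citet{dlp} approximate the cover time deterministically within a constant factor, and \citet{agh} shows that computing it exactly is $\#$P-hard. For an unknown chain, observed coverings already serve as a rough time scale in the exact sampler of \citet{pw}. We know of no earlier determination of the sample complexity of estimating $\tcov$ or $\tk$.

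Several of our tools have precedents. \citet{ald91} proved that cover times concentrate when $\thit=o(\tcov)$, and \citet{zhai} proved exponential concentration for reversible chains. Our Lemma \ref{lem:conc} allows non-reversible chains and multiple coverings. It uses the martingale of the expected remaining time, as in \citet{ald16}. Bounds on visit counts in terms of hitting times, such as Corollary \ref{cor:conc}(c), are standard (e.g.\ \citet{dw}). A one-step form of inequality (\ref{eq:sub}) is used by \citet{agh} to compare initial states. Inequality (\ref{eq:rangegrowth}) is a relative of the bound in \citet{lov} on the time needed to visit half of the vertices of a graph. The estimator of Section \ref{sec:worst} is in the spirit of chaining and of multilevel Monte Carlo \citep{giles}. The lower bounds use the classical two-point and $\chi^2$-mixture methods (see \citet{tsy}).

\section{Preliminaries}\label{sec:pre}

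\subsection{Markov chains and their cover times}

Fix $M\in\Mirr$ on the state space $[d]=\{1,\ldots,d\}$. Let $\pi$ be its stationary distribution and $\pistar=\min_a\pi(a)$. We write $X_0,X_1,\ldots$ for a trajectory, $(\F_t)$ for its filtration, and $\PP_x,\E_x$ when $X_0=x$. The letters $c,C$ denote positive universal constants, and $C_\eta$ denotes a constant depending only on $\eta$. Their values may change from line to line. We put $\ell=\ln(1/\delta)$, so that $\ell\geq1$.

For a nonempty $A\subseteq[d]$ let $T_A=\min\{t\geq0\mid X_t\in A\}$ and $H(x,A)=\E_xT_A$. We omit braces for singletons. Let $N_a(m)=|\{0\leq t<m\mid X_t=a\}|$. For a vector $\bk=(k_a)_{a\in[d]}$ of nonnegative integers let
$$\tau_\bk=\min\{t\geq0\mid N_a(t+1)\geq k_a\text{ for all }a\in[d]\}.$$
The time $T_a^{(j)}$ of the $j$th visit to $a$ is of this form. With $k\in\N$ fixed, we abbreviate
$$h=\thit=\max_{x,a}H(x,a),\qquad f(x)=\E_x\tau_{(k,\ldots,k)},\qquad\theta=\tk=\max_xf(x).$$
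Clearly $1\leq h\leq\tcov\leq\theta$ and $\theta\geq kd-1$. We shall use the following facts.

\begin{enumerate}
\item[(P1)] The expected return time to $a$ is $1/\pi(a)$. Hence $d\leq1/\pistar\leq1+h\leq2h$ and $\E_xT_a^{(j)}=H(x,a)+(j-1)/\pi(a)$.
\item[(P2)] The sum $\sum_a\pi(a)H(x,a)$ does not depend on $x$. This is the random target lemma \citep[Lemma 10.1]{lp}.
\item[(P3)] By (P1), the process $t+H(X_t,a)-N_a(t)/\pi(a)$ is a martingale. Hence $\E_xN_a(m)\geq\pi(a)(m-h)$.
\item[(P4)] If $\max_yH(y,a)=h_a$, then $H(x,a)\leq m+h_a\PP_x(T_a>m)$ for all $x$ and $m\in\N$, by the Markov property at time $m$.
\end{enumerate}

Let $G(t)$ be the first time $s\geq t$ such that every state occurs at least $k$ times among $X_t,\ldots,X_s$. The function $G$ is \emph{nondecreasing}, and $G(t)>t$. If $\sigma$ is a finite stopping time, then so is $G(\sigma)$, and $\E[G(\sigma)-\sigma\mid\F_\sigma]=f(X_\sigma)$. Since $G(0)\leq G(T_A)$, we obtain
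\begin{equation}\label{eq:sub}
f(x)\leq H(x,A)+\max_{a\in A}f(a).
\end{equation}
In particular, $\theta-h\leq f\leq\theta$. In the same way, $\E_x\tau_\bk\leq h+\E_y\tau_\bk$ for all $x,y$ and $\bk$.

\subsection{Concentration inequalities}

We say that a random variable $Z\geq0$ has \emph{residual at most $b$} if
$$\E(Z-t)_+\leq b\,\PP(Z>t)\qquad\text{for all }t\geq0.$$
If $Z$ is integer valued, it suffices to check this for integer $t$. A variable with values in $[0,b]$ has residual at most $b$. By the Markov property, $T_A$ has residual at most $h$ under every initial distribution. The three statements below are proved in the Appendix.

\begin{lemma}\label{lem:res}
Let $Z$ have residual at most $b$. Then $\E Z\leq b$, $\E Z^2\leq2b\,\E Z$, and
$$\E e^{\lambda(Z-\E Z)}\leq e^{2\lambda^2b\,\E Z}\qquad\text{for }|\lambda|\leq1/(2b).$$
If $\overline Z$ is the average of $n$ independent copies of $Z$, then for $\beta\in(0,1]$ and $y>0$,
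$$\PP\left(|\overline Z-\E Z|>\beta\,\E Z+\frac{2by}{\beta n}\right)\leq2e^{-y}.$$
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $x\in[d]$, $\tau=\tau_\bk$ and $v=\E_x\tau$. For $\beta\in(0,1]$ and either choice of sign,
\begin{equation}\label{eq:mgf}
\E_x\exp\left(\frac{\beta}{65h}\big[\pm(\tau-v)-\beta(v+h)\big]\right)\leq1.
\end{equation}
Moreover, the variance of $\tau$ is at most $130h(v+h)$.
\end{lemma}

\begin{corollary}\label{cor:conc}
Let $\beta\in(0,1]$ and $y\geq1$. The following hold for every initial state.
\begin{enumerate}
\item[(a)] For every fixed $t$, we have $|G(t)-t-\theta|\leq\beta\theta+67hy/\beta$ with probability at least $1-2e^{-y}$.
\item[(b)] Let $p\geq2$, and let $\tau_1,\ldots,\tau_p$ be times of the form $\tau_\bk$ with means at most $k/\pistar+h$. Then $\E\max_i\tau_i\leq(1+\beta)k/\pistar+71h\ln(p)/\beta$. Furthermore,
\begin{equation}\label{eq:largek}
\frac k\pistar-2h\leq\theta\leq(1+\beta)\frac k\pistar+\frac{71h\ln d}\beta.
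\end{equation}
\item[(c)] If $\beta\leq1/8$ and $m\geq30hy/\beta^2$, then for each $a$ we have $|N_a(m)-m\pi(a)|\leq4\beta m\pi(a)$ with probability at least $1-4e^{-y}$.
\end{enumerate}
\end{corollary}

From (\ref{eq:largek}), (P1) and $h\leq\theta$ we get $k/(3\pistar)\leq\theta\leq Ch(k+\ln d)$. In particular, $\tcov\leq Ch\ln d$.

\section{Main results}\label{sec:main}

\begin{definition}\label{def:est}
A \emph{sequential estimator} consists of an almost surely finite stopping time $S$ and an output determined by $X_0,\ldots,X_S$. Both may also use randomness that is independent of the chain. For $\M^\circ\subseteq\Mirr$, the \emph{sample complexity} $m_0(\eps,\delta,\M^\circ)$ is the least $m$ for which some possibly randomized function $\hat\theta$ of $X_0,\ldots,X_m$ satisfies $\PP(|\hat\theta/\tk-1|\geq\eps)\leq\delta$ for every $M\in\M^\circ$ and every initial state.
\end{definition}

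The estimator of Theorem \ref{thm:upper} works as follows. It first learns $h$ within a constant factor. It also times consecutive $k$-coverings, which determines $\theta$ up to an error $h+O(\eps\theta)$. If these coverings take too long, it extrapolates from the smallest visit count instead. If the error $h$ is too large, it searches for a nearly worst initial state.

\subsection{Estimating the hitting time}

We cut the trajectory into independent blocks and test whether every state occurs in a fixed fraction of them. If some state does not, then a large set of blocks fails to cover the state space. This allows us to take a union bound over sets of blocks instead of over states.

\paragraph{Proof of Theorem \ref{thm:hit}}
We may assume that $\eta\leq1/12$. It suffices to prove the theorem with $1+14\eta$ in place of $1+\eta$ and with failure probability $8\delta$, since $\eta$ and $\delta$ can then be rescaled.

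Let $o=X_0$. For $L\in\{1,2,4,\ldots\}$, cut the trajectory into consecutive \emph{$L$-blocks}. The first begins at time $0$. Each ends at the first visit to $o$ that occurs at least $L$ steps after its beginning, and the next one begins there. For fixed $L$ the blocks are iid. The length of a block is $L$ plus an overshoot whose residual is at most $h$.

Put $n_0=\lceil2\ell/\eta\rceil$. A pair $(n,L)$ with $n\geq n_0$ \emph{passes} if the first $n$ $L$-blocks have total length at most $(1+\eta)nL$ and every state occurs in more than $2\eta n$ of them. Whether it passes is known by time $(1+\eta)nL$.

\medskip\noindent\emph{Pairs with small $L$ do not pass.} Suppose that $L\leq h$. We claim that there is a state $z$ such that
\begin{equation}\label{eq:z}
\PP(\text{a given $L$-block has length at most $2L$ and contains }z)\leq3\sqrt{L/h}.
\end{equation}
Let $h_o=\max_xH(x,o)$. If $h_o\geq\sqrt{Lh}$, choose $z$ with $H(z,o)=h_o$. By (P4), $\PP_z(T_o\leq2L)\leq2L/h_o\leq2\sqrt{L/h}$, and (\ref{eq:z}) follows from the strong Markov property at the first visit to $z$. If $h_o<\sqrt{Lh}$, choose $z$ with $\max_xH(x,z)=h$. Then $H(o,z)\geq h-h_o$, so (P4) gives $\PP_o(T_z\leq2L)\leq(2L+h_o)/h\leq3\sqrt{L/h}$. This proves the claim.

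If $(n,L)$ passes, at most $\eta n$ of the $n$ blocks are longer than $2L$. Hence the event in (\ref{eq:z}) occurs for more than $\eta n$ blocks. Define $\kappa=\kappa(\eta)$ by $(9\kappa)^{\eta/2}=1/(2e)$. For $L\leq\kappa h$, since $\eta n/2\geq1$,
$$\PP((n,L)\text{ passes})\leq2^n\left(\frac{9L}h\right)^{\eta n/2}=e^{-n}\left(\frac L{\kappa h}\right)^{\eta n/2}\leq e^{-n}\frac L{\kappa h}.$$
Sum over $n\geq n_0$ and over the powers of two $L\leq\kappa h$. With probability at least $1-4\delta$, every passing pair has $L>\kappa h$.

\medskip\noindent\emph{A pair with $L$ of order $h$ passes early.} Let $L^*$ be the least power of two that is at least $130h/\eta^2$. Let $n\geq n_0$ satisfy $nL^*\geq(1+8\eta)\tcov$. By Lemma \ref{lem:res} with $\lambda=1/(2h)$, the total overshoot of $n$ blocks exceeds $\eta nL^*$ with probability at most $\exp(n-\eta nL^*/(2h))\leq e^{-n}$.

If some state occurs in at most $2\eta n$ blocks, then there is a set $I\subseteq[n]$ with $|I|\geq(1-2\eta)n$ whose blocks do not cover $[d]$. For fixed $I$, the concatenation of these blocks has the law of the first $|I|$ blocks, which last at least $(1-2\eta)nL^*$ steps. Write $\tau=\tau_{(1,\ldots,1)}$ and $v=\E_o\tau$. We have
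$$v+\eta(v+h)\leq(1+2\eta)\tcov\leq(1-3\eta)nL^*.$$
By (\ref{eq:mgf}) with $\beta=\eta$, the blocks in $I$ fail to cover with probability at most
$$\PP_o\big(\tau>(1-2\eta)nL^*\big)\leq\exp\left(-\frac{\eta^2nL^*}{65h}\right)\leq e^{-2n}.$$
There are at most $2^n$ sets $I$. Therefore $(n,L^*)$ passes with probability at least $1-2e^{-n}$. Taking the least admissible $n$, we see that, with probability at least $1-2\delta$, a pair with $L=L^*$ is known to pass by the time
$$m^*=(1+10\eta)\tcov+2n_0L^*\leq(1+10\eta)\tcov+C_\eta h\ell.$$

\medskip\noindent\emph{The estimator.} Let $L(t)$ be the least $L$ among the passing pairs with $(1+\eta)nL\leq t$, with $L(t)=\infty$ if there is none. For a constant $B=B(\eta)$, define
$$S=\min\{t\mid t\geq(1+12\eta)\tau+B\ell L(t)\},\qquad\hat h=\lceil L(S)/\kappa\rceil.$$
This is a stopping time. It is almost surely finite because $(n,L^*)$ passes with probability tending to $1$ as $n\to\infty$.

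By Corollary \ref{cor:conc}(a) with $k=1$, we have $|\tau-\tcov|\leq\eta\tcov+67h\ell/\eta$ with probability at least $1-2\delta$. Assume this event and the two events above. Then $L(S)>\kappa h$, so $\hat h\geq h$. Moreover,
$$S\geq(1+12\eta)(1-\eta)\tcov-134h\ell/\eta+B\kappa h\ell\geq m^*$$
if $B$ is large enough, since $(1+12\eta)(1-\eta)\geq1+10\eta$. Hence $L(S)\leq L^*$ and $\hat h\leq C_\eta h$. Finally,
$$S\leq1+\max\{m^*,\;(1+12\eta)\tau+B\ell L^*\}\leq(1+14\eta)\tcov+C_\eta h\ell.$$
\qed

\subsection{The worst initial state}\label{sec:worst}

We turn to question (b). The next lemma shows that $N$ random states are hit in time $O(h/N)$, whatever the value of $d$. By (\ref{eq:sub}), one of them is then a worst initial state up to an error $O(h/N)$.

\begin{lemma}\label{lem:net}
Let $o,x\in[d]$. Let $Y_1,\ldots,Y_N$ be independent samples from a distribution $\nu\geq\pi/2$, and put $A=\{o,Y_1,\ldots,Y_N\}$. Then $\E[H(x,A)^2]\leq64h^2/N^2$.
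\end{lemma}

\begin{proof}
Let $\mathcal R_t=\{X_0,\ldots,X_t\}$. For $u>0$ let $\sigma_u=\inf\{t\mid\pi(\mathcal R_t)>u\}$. Fix $u\leq1/2$ and write $\sigma=\sigma_u$. For all states $y$ and $a$,
$$H(y,a)=\E_y\min\{\sigma,T_a\}+\E_yH(X_\sigma,a)-\E_y\big[H(X_\sigma,a)\mathbf 1\{T_a<\sigma\}\big].$$
Multiply by $\pi(a)$ and sum over $a$. By (P2), the left side cancels against the second term on the right. The set $\{a\mid T_a<\sigma\}$ has stationary mass at most $u$. Therefore
\begin{equation}\label{eq:rangegrowth}
(1-u)\E_y\sigma\leq\E_y\sum_a\pi(a)\min\{\sigma,T_a\}=\E_y\sum_{a:\,T_a<\sigma}\pi(a)H(X_\sigma,a)\leq uh.
\end{equation}
Thus $\E_y\sigma_u\leq2uh$ for every $y$. Forgetting the states visited before a given time can only delay $\sigma_u$, so $\sigma_u$ has residual at most $2uh$. By Lemma \ref{lem:res}, $\E_x\sigma_u^2\leq8u^2h^2$. For $u>1/2$ we have $\E_xT_o^2\leq2h^2\leq8u^2h^2$. Hence $\E_x\min\{\sigma_u,T_o\}^2\leq8u^2h^2$ for all $u>0$.

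Now let the trajectory be independent of $A$, and let $U$ be an independent exponential variable with mean $2/N$. Conditionally on the trajectory $X$,
$$\PP(T_A>t\mid X)\leq\mathbf 1\{T_o>t\}\,e^{-N\pi(\mathcal R_t)/2}=\PP(\min\{\sigma_U,T_o\}>t\mid X).$$
By Jensen's inequality, $\E[H(x,A)^2]\leq\E_xT_A^2\leq8h^2\,\E U^2=64h^2/N^2$.
\end{proof}

Estimating $f$ separately at each sampled state, with a union bound, would still lose a factor $\ln(1/\eps)$. We avoid this by estimating differences of $f$ between nested samples. These differences have small variance at nearly worst states, because $G$ is monotone. At other states the error may be larger, but it is absorbed by the distance of $f$ from its maximum.

\begin{lemma}\label{lem:refine}
Given $\hat h\in\N$, $\eps\in(0,1)$ and $\Theta$ with $\eps\Theta<\hat h\leq\Theta$, there is a procedure that reads at most $C\hat h/\eps^2$ steps and has the following property. If $h\leq\hat h$ and $\theta\leq\Theta$, then from every initial state its output is within $C\eps\Theta$ of $\theta$ with probability at least $3/4$.
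\end{lemma}

\begin{proof}
Let $o$ be the initial state, and put
$$q=\frac{\hat h}{\eps\Theta}\in(1,1/\eps],\qquad J=\lceil\log_{32}q\rceil,\qquad n=\lceil q/\eps\rceil.$$

\noindent\emph{The procedure.} First repeat the following $32^J$ times. Starting at $o$, read a number of steps chosen uniformly from $\{0,\ldots,2\hat h-1\}$, record the current state, and wait until the chain is at $o$. The recorded states $Y_1,Y_2,\ldots$ are iid. By (P3), their law satisfies $\nu(a)=\E_oN_a(2\hat h)/(2\hat h)\geq\pi(a)/2$. Let
$$A_0=\{o\},\qquad A_j=\{o,Y_1,\ldots,Y_{32^j}\}\quad(1\leq j\leq J).$$

Next read $n$ \emph{tours}. A tour starts at $o$. With time measured from its start, it runs until $G(G(G(0)))$ and then until the chain is at $o$. The tours are iid and independent of the sets $A_j$. For a tour and a state $x\in A_j\setminus A_{j-1}$, let $\sigma$ be the time of the first visit to $x$, and let $\sigma'$ be the time of the next visit to $A_{j-1}$. Define
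$$D_x=\sigma'-\sigma,\qquad\Delta_x=G(\sigma')-G(\sigma),\qquad Z_x=X_{\sigma'}.$$
These are determined by the tour, since $\sigma\leq G(0)$ and $\sigma'\leq G(\sigma)$. Note that $\Delta_x\geq0$. With a bar denoting the average over the $n$ tours, define recursively
$$\hat f(o)=\overline{G(0)},\qquad\hat f(x)=\overline{D_x}-\overline{\Delta_x}+\overline{\hat f(Z_x)}\quad(x\in A_j\setminus A_{j-1},\;j=1,\ldots,J).$$
The output is $\max_{x\in A_J}\hat f(x)$.

The expected number of steps is at most $32q\cdot3\hat h+4n\Theta\leq104\hat h/\eps^2$. We abort with an arbitrary output if $100$ times this number is exceeded, which has probability at most $0.01$. It remains to analyze the procedure without abortion.

\medskip\noindent\emph{The sets $A_j$.} Put $u=\theta-f$, which takes values in $[0,h]$, and $s_j=2^{12}4^{-j}h$. The samples added at level $j$ are independent of $A_{j-1}$. By Lemma \ref{lem:net} (or by $H(x,o)\leq h$ when $j=1$) and Markov's inequality, the statement
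\begin{equation}\label{eq:levels}
H(x,A_{j-1})\leq s_j\qquad\text{for all }x\in A_j\setminus A_{j-1}
\end{equation}
fails with probability at most $32^j\cdot64h^2/(32^{2j-2}s_j^2)=2^{-8-j}$. Let $x^*$ maximize $f$. By the same lemma, $H(x^*,A_J)\leq80h/32^J$ with probability at least $0.99$. In that case (\ref{eq:sub}) gives
\begin{equation}\label{eq:near}
\min_{A_J}u\leq80h/q\leq80\eps\Theta.
\end{equation}
From now on we condition on sets $A_j$ that satisfy (\ref{eq:near}), and (\ref{eq:levels}) for every $j$.

\medskip\noindent\emph{The tours.} Let $x\in A_j\setminus A_{j-1}$. The strong Markov property at $\sigma$ and $\sigma'$ gives $f(x)=\E[D_x-\Delta_x+f(Z_x)]$. Thus
\begin{equation}\label{eq:balance}
\E\Delta_x+\E u(Z_x)=u(x)+\E D_x,\qquad\E D_x\leq s_j.
\end{equation}
The variables $D_x$ and $u(Z_x)$ have residual at most $h\leq\Theta$. The variable $\Delta_x$ also has residual at most $\Theta$. Indeed, for an integer $t\geq0$, consider the stopping time $\rho=G(\sigma)+t$. The event $\{\Delta_x>t\}=\{G(\sigma')>\rho\}$ belongs to $\F_\rho$. Since $\sigma'\leq\rho$, we have $\Delta_x-t\leq G(\rho)-\rho$, and the conditional mean of the latter given $\F_\rho$ is at most $\theta$.

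Put $\beta_j=2^{j-4}/q$. Since $2^{J-1}<q$, we have $\beta_j\leq1/8$. Apply Lemma \ref{lem:res} with $y=10j$. Outside an event of probability at most $6\sum_{j\geq1}32^je^{-10j}<0.01$, for all $j$, all $x\in A_j\setminus A_{j-1}$ and each $W\in\{D_x,\Delta_x,u(Z_x)\}$,
\begin{equation}\label{eq:three}
|\overline W-\E W|\leq\beta_j\E W+\xi_j,\qquad\text{where }\;\xi_j=\frac{20j\Theta}{\beta_jn}\leq320j2^{-j}\eps\Theta.
\end{equation}
By Lemma \ref{lem:conc}, the variance of $\hat f(o)$ is at most $260h\theta/n\leq260\eps^2\Theta^2$. So, with probability at least $0.99$,
\begin{equation}\label{eq:base}
|\hat f(o)-f(o)|\leq200\eps\Theta.
\end{equation}
All the exceptional events together have probability less than $1/4$. Assume that none occurs.

\medskip\noindent\emph{Propagation of errors.} Let $\hat u=u(o)+\hat f(o)-\hat f$. Then $\hat u(o)=u(o)$ and $\hat u(x)=\overline{\Delta_x}-\overline{D_x}+\overline{\hat u(Z_x)}$. Define $b_0=r_0=0$ and
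$$1+b_j=(1+\beta_j)(1+b_{j-1}),\qquad r_j=r_{j-1}+4\beta_js_j+4\xi_j.$$
Since $\sum_{i\leq j}\beta_i\leq2\beta_j\leq1/4$, we have $b_j\leq e^{2\beta_j}-1\leq3\beta_j<1$. We claim that
\begin{equation}\label{eq:ind}
|\hat u-u|\leq b_ju+r_j\qquad\text{on }A_j.
\end{equation}
This holds for $j=0$. Assume it for $j-1$. As $b_j$ and $r_j$ increase with $j$, it suffices to consider $x\in A_j\setminus A_{j-1}$. Put $w=u(x)+s_j$. By (\ref{eq:balance}), $\E\Delta_x+\E u(Z_x)\leq w$, and both summands are nonnegative. Using (\ref{eq:balance}), (\ref{eq:three}) and the induction hypothesis,
\begin{align*}
|\hat u(x)-u(x)|&\leq|\overline{\Delta_x}-\E\Delta_x|+|\overline{D_x}-\E D_x|+|\overline{u(Z_x)}-\E u(Z_x)|+b_{j-1}\overline{u(Z_x)}+r_{j-1}\\
&\leq\beta_j(w+s_j)+3\xi_j+b_{j-1}\big((1+\beta_j)w+\xi_j\big)+r_{j-1}\\
&\leq b_jw+\beta_js_j+4\xi_j+r_{j-1}\\
&\leq b_ju(x)+r_j.
\end{align*}
This proves (\ref{eq:ind}). Since $\beta_js_j\leq2^{8-j}\eps\Theta$, we have $r_J\leq C\eps\Theta$. As $b_J<1$ and $u\geq0$, inequalities (\ref{eq:ind}) and (\ref{eq:near}) give
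$$-r_J\leq\min_{A_J}\hat u\leq160\eps\Theta+r_J.$$
The lemma follows from (\ref{eq:base}) and the identity $\max_{A_J}\hat f-\theta=\hat f(o)-f(o)-\min_{A_J}\hat u$.
\end{proof}

\subsection{Estimating the \texorpdfstring{$k$}{k}-cover time}

\paragraph{Proof of Theorem \ref{thm:upper}}
By rescaling $\eps$ and $\delta$, it suffices to obtain relative error $C_\eta\eps$ with failure probability $C\delta$, assuming that $\eps\leq1/200$. Let $R_0=0$ and $R_i=G(R_{i-1})$ be the times at which consecutive $k$-coverings end. The estimator has three steps, the first two of which use the same observations.

\begin{enumerate}
\item[(1)] Run the estimator of Theorem \ref{thm:hit}. It returns $\hat h$ at a time $S'$. Put
$$m_1=\lceil\hat h\ell/\eps^2\rceil,\qquad m_2=\lceil30\hat h\ln(d/\delta)/\eps^2\rceil,\qquad t_1=\max\{S',m_1\}.$$
\item[(2)] Let $n$ be the least index with $R_n\geq m_1$. Read the trajectory up to time
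$$t_2=\max\big\{t_1,\min\{R_n,t_1+m_2\}\big\}.$$
If $R_n\geq t_1+m_2$, put $\hat N=\min_a\big(N_a(t_1+m_2)-N_a(t_1)\big)$, output $km_2/\max\{\hat N,1\}$ and stop.
\item[(3)] Otherwise put $\tilde\theta=R_n/n$ and $\Theta=2(\tilde\theta+\hat h)$. If $\hat h\leq\eps\Theta$, output $\tilde\theta$. If not, run the procedure of Lemma \ref{lem:refine} $\lceil8\ell\rceil$ times in succession and output a median of the results.
\end{enumerate}

We discard finitely many events of probability $O(\delta)$. The first is the failure of the conclusions of Theorem \ref{thm:hit}, so that $h\leq\hat h\leq C_\eta h$.

\medskip\noindent\emph{The number of steps.} We have $m_1\leq\bar m$ for a deterministic integer $\bar m\leq C_\eta h\ell/\eps^2$, and
$$t_1\leq(1+\eta)\tcov+C_\eta h\ell/\eps^2.$$
Since $R_{n-1}<m_1$ and $G$ is monotone, $R_n\leq G(\bar m)$. By Corollary \ref{cor:conc}(a), this is at most $\bar m+(1+\eta)\theta+C_\eta h\ell$ with probability at least $1-2\delta$. Hence $t_2\leq(1+\eta)\theta+C_\eta h\ell/\eps^2$. Also $t_2\leq t_1+m_2\leq C_\eta h(\ln d+\ell)/\eps^2$, because $\tcov\leq Ch\ln d$. Step (3) reads at most $C_\eta h\ell/\eps^2$ further steps. This proves the bound on $S$.

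\medskip\noindent\emph{The output of step (2).} Apply Corollary \ref{cor:conc}(c) at the stopping time $t_1$, with $\beta=\eps$ and $y=\ln(d/\delta)$. With probability at least $1-4\delta$,
$$|\hat N-m_2\pistar|\leq4\eps m_2\pistar.$$
If the estimator stops in step (2), then $G(t_1)\geq R_n\geq t_1+m_2$, which means that $\hat N<k$. Hence $k/\pistar\geq m_2/2\geq h\ln(d)/\eps^2$. Now (\ref{eq:largek}) with $\beta=\eps$ gives $|\theta-k/\pistar|\leq C\eps k/\pistar$. The output is also within $C\eps k/\pistar$ of $k/\pistar$. Since $k/\pistar\leq3\theta$, its relative error is at most $C\eps$.

\medskip\noindent\emph{The output of step (3).} Let $F_i=\sum_{j=0}^{i-1}f(X_{R_j})$, so that $|F_i-i\theta|\leq ih$. By (\ref{eq:mgf}), the strong Markov property and $f+h\leq2\theta$, both processes
$$\exp\left(\frac\eps{65h}\big[\pm(R_i-F_i)-2\eps\theta i\big]\right),\qquad i\geq0,$$
are nonnegative supermartingales starting at $1$. By the maximal inequality, with probability at least $1-2\delta$,
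$$|R_i-F_i|\leq2\eps\theta i+65h\ell/\eps\qquad\text{for all }i.$$
We may therefore take $i=n$, although $n$ depends on the data. As $h\ell/\eps\leq\eps m_1\leq\eps R_n$, we obtain
$$|\tilde\theta-\theta|\leq h+2\eps\theta+65\eps\tilde\theta.$$
Since $\eps\leq1/200$, this gives $\tilde\theta\leq3\theta$ and $\theta\leq\Theta\leq C_\eta\theta$. If $\hat h\leq\eps\Theta$, it also gives $|\tilde\theta-\theta|\leq C_\eta\eps\theta$. Otherwise Lemma \ref{lem:refine} applies. Each run is then within $C\eps\Theta\leq C_\eta\eps\theta$ of $\theta$ with conditional probability at least $3/4$, given the past. The number of such runs stochastically dominates a binomial variable. By Hoeffding's inequality they form a strict majority with probability at least $1-\delta$, in which case the median has the same accuracy.
\qed

\begin{remark}
The bounds of \citet{cdl} can now be used without prior knowledge of the chain. Suppose that a learning or testing task needs $k$ visits to every state. Run the estimators of Theorems \ref{thm:upper} and \ref{thm:hit} with $\eps=\eta=1/2$, and put $m=\lceil4\hat\theta+67\hat h\ln(2/\delta)\rceil$. By Corollary \ref{cor:conc}(a), the following hold with probability at least $1-3\delta$. The pilot run takes $O(\thit\ln(d/\delta))$ steps, however large $k$ is. The next $m$ steps contain the required visits, and $m=O(\tk+\thit\ln(1/\delta))$.
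\end{remark}

\begin{remark}\label{rem:lazy}
Our bounds imply bounds in the parameters of \citet{fw}. Let $\alpha\in(0,1)$, $P=\lazy_\alpha(M)=\alpha I+(1-\alpha)M$ and $\gamma=\gammaps(P)$. By the definition of $\gammaps$, for some $j$ the operator $P^j$ has norm $\sqrt{1-j\gamma}$ on the mean zero functions in $L^2(\pi)$. The identity $\pi(a)\E_\pi T_a=\sum_{t\geq0}(P^t(a,a)-\pi(a))$ for the chain $P$ therefore gives $\pi(a)\E_\pi T_a\leq j/(1-\sqrt{1-j\gamma})\leq2/\gamma$. Also $\thit(P)\leq2\max_a\E_\pi T_a$ (see \citet[Chapter 10]{lp} for both facts). Hence
$$\thit(M)=(1-\alpha)\thit(P)\leq\frac{4(1-\alpha)}{\gammaps(\lazy_\alpha(M))\,\pistar}.$$
The left side can be much smaller. For the deterministic cycle and $\alpha=1/2$ it is $d-1$, while the right side has order $d^3$.
\end{remark}

\section{The cost of estimating a cover time}\label{sec:cost}

\subsection{A family of hard chains}

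Let $1\leq b\leq d/2$ be an integer, and let $r\in(0,1/2]$ and $g\in[1,1/r]$. Arrange $d-b$ states in a directed cycle, and attach a \emph{leaf} $i'$ to each of the cycle states $i=1,\ldots,b$. For a nonempty $I\subseteq[b]$ and $\lambda\geq1$, define a chain $M_{I,\lambda}$ as follows.

At a cycle state $i\leq b$ the chain tosses an \emph{entry coin}. The success probability is $r/\lambda$ if $i\in I$ and $r$ otherwise. On success the chain moves to $i'$. On failure, and at cycle states without a leaf, it moves to the next cycle state. At $i'$ it stays with probability $1-1/g$, and otherwise moves to the cycle state following $i$.

\begin{lemma}\label{lem:family}
Put $s=|I|$, $h_0=d/r$, $\rho=k/g$ and $L_\lambda=d-b+rg(b-s+s/\lambda)\in[d/2,d]$. The chain $M_{I,\lambda}$ satisfies $h\leq3\lambda h_0$ and $k/\pistar=\lambda L_\lambda\rho/r$. For all $\beta\in(0,1]$,
\begin{equation}\label{eq:fine}
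\frac k\pistar-6\lambda h_0\leq\theta\leq(1+\beta)\frac k\pistar+\frac{C\lambda h_0\ln(b+1)}\beta.
\end{equation}
Moreover,
\begin{equation}\label{eq:coarse}
c\lambda h_0\big(\rho+\ln(s+1)\big)\leq\theta\leq C\lambda h_0\big(\rho+\ln(b+1)\big).
\end{equation}
\end{lemma}

\begin{proof}
A lap around the cycle has mean length $L_\lambda$. It contains one visit to each cycle state, and on average $rg/\lambda$ visits to each leaf indexed by $I$ and $rg\leq1$ visits to each other leaf. Thus $\pistar=rg/(\lambda L_\lambda)$. Any cycle state is reached within $g+d$ steps on average. From $i$, reaching $i'$ takes at most $\lambda/r$ attempts on average, and hence at most $\lambda d/r$ steps. So $h\leq g+d+\lambda h_0\leq3\lambda h_0$.

Every state has been visited $k$ times once each leaf has been visited $k$ times and the state $1$ has been visited $k+1$ times. By (P1), these $b+1$ times have means at most $k/\pistar+h$. Corollary \ref{cor:conc}(b) gives (\ref{eq:fine}), and with $\beta=1$ the upper bound in (\ref{eq:coarse}).

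For the lower bound, first $\theta\geq k/(3\pistar)\geq\lambda h_0\rho/6$. Next, start at the state $1$. Let $F$ be the largest number of failed attempts that precede the first entry to a leaf indexed by $I$. Covering takes at least $F$ laps, so $\theta\geq(d/2)\E F$. With $p=r/\lambda\leq1/2$, the variable $F+1$ stochastically dominates the maximum of $s$ independent exponential variables of rate $-\ln(1-p)\leq2p$. Also $\E F\geq1/p-1\geq1$. Hence $2\E F\geq\E F+1\geq\ln(s+1)/(2p)$, and $\theta\geq\lambda h_0\ln(s+1)/8$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:minimax}}
The upper bound follows by truncating the estimator of Theorem \ref{thm:upper}, with $\eta=1/2$. For the lower bound, suppose that some estimator succeeds on $\M_{\bar h,\bar\theta}$ with $m$ steps. Since $(1+\eps)/(1-\eps)\leq1+4\eps$, it distinguishes, with error probability at most $\delta$, between chains whose values of $\theta$ differ by a factor of at least $1+4\eps$.

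By (\ref{eq:coarse}), there is a universal $\Lambda\geq2$ such that
\begin{equation}\label{eq:Lambda}
\theta(M_{I,\Lambda})\geq e^4\,\theta(M_{I,1})\qquad\text{whenever }b=|I|^3.
\end{equation}
We take $h_0=\bar h/\sqrt K$, so that $r=d/h_0\leq1/\sqrt K$. The constants $c,C$ below do not depend on $K$, which is chosen sufficiently large at the end.

A lap takes at least $d/2$ steps. So the first $m$ steps are a function of the first $n=\lceil2m/d\rceil$ entry coins of each leaf and of independent holding times whose law does not depend on $I$ or $\lambda$. The estimator therefore yields a randomized test based on these coins alone. Note that
\begin{equation}\label{eq:coins}
nr\leq2m/h_0+1/\sqrt K.
\end{equation}

\noindent\emph{The term $\bar h\ell/\eps^2$.} Take $b=1$, $I=\{1\}$ and $g=1/r$. For $\lambda\in[1,\Lambda]$, Lemma \ref{lem:family} gives $h\leq3\Lambda h_0$ and $\theta\leq C(kd+h_0)$. By (\ref{eq:range}), these chains lie in $\M_{\bar h,\bar\theta}$ if $K$ is large.

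Divide $[1,\Lambda]$ into $\lfloor1/\eps\rfloor$ equal intervals. By (\ref{eq:Lambda}), the values of $\theta$ at the endpoints $\lambda,\lambda'$ of one of them differ by a factor of at least $e^{4\eps}$. Since $|\lambda-\lambda'|\leq2\Lambda\eps$, the Kullback--Leibler divergence between the corresponding coins is at most
$$\frac{(r/\lambda-r/\lambda')^2}{(r/\lambda')(1-r/\lambda')}\leq Cr\eps^2.$$
A test with both error probabilities at most $\delta\leq1/4$ requires a total divergence of at least $(1-2\delta)\ln\frac{1-\delta}\delta\geq\ell/3$. Hence $nr\geq c\ell/\eps^2$. For large $K$, (\ref{eq:coins}) gives
\begin{equation}\label{eq:second}
m\geq ch_0\ell/\eps^2.
\end{equation}

\noindent\emph{The term $\min\{\bar\theta,\bar h\eps^{-2}\ln d\}$.} Put $Q=\bar\theta/\bar h\in[1,k+\ln d]$ and $\omega=\min\{Q,\ln d\}$. We shall prove that
\begin{equation}\label{eq:first}
m\geq ch_0\min\{Q,\omega/\eps^2\}=ch_0\min\{Q,\eps^{-2}\ln d\}.
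\end{equation}
If $\omega<6$, this follows from (\ref{eq:second}). Assume that $\omega\geq6$, and take
$$s=\lfloor e^{\omega/4}\rfloor\geq4,\qquad b=s^3\leq d^{3/4}\leq d/2,\qquad g=\max\{1,k/Q\}.$$
We have $rg\leq1$, because $rk/Q=\sqrt Kkd/\bar\theta\leq1$. Furthermore, $\ln s\geq\omega/8$ and $\ln(b+1)\leq\omega$. Finally, $\rho=\min\{k,Q\}$ satisfies $Q\leq\rho+\omega\leq2Q$. By Lemma \ref{lem:family}, all chains $M_{I,\lambda}$ with $|I|=s$ and $\lambda\leq\Lambda$ lie in $\M_{\bar h,\bar\theta}$ if $K$ is large. Write $M_0=M_{I,1}$, which does not depend on $I$.

Let $z=\sqrt{\omega/Q}\leq1$. We claim that there is $\lambda\in[1,\Lambda]$ such that
\begin{equation}\label{eq:sep}
\lambda-1\leq C(z+\eps)\qquad\text{and}\qquad\theta(M_{I,\lambda})\geq(1+4\eps)\theta(M_0)\quad\text{whenever }|I|=s.
\end{equation}
Let $C_1\geq2$ be a large universal constant. If $z+\eps\geq1/C_1$, take $\lambda=\Lambda$ and use (\ref{eq:Lambda}). Otherwise take $\lambda=1+C_1(z+\eps)\leq2$. In this case $\omega\leq Q/2$, so $\rho\geq Q/2$, and the value $P=L_1\rho/r$ of $k/\pistar$ for $M_0$ satisfies $P\geq Qh_0/4$. It follows that $h_0\leq h_0\omega/z=zQh_0\leq4zP$. Since $rgs\leq s\leq L_1/2$,
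$$\lambda L_\lambda=L_1+(\lambda-1)(L_1-rgs)\geq\left(1+\frac{\lambda-1}2\right)L_1.$$
Now (\ref{eq:fine}) with $\beta=z$ gives
$$\theta(M_0)\leq(1+Cz)P,\qquad\theta(M_{I,\lambda})\geq\left(1+\frac{\lambda-1}2-48z\right)P,$$
where $C$ does not depend on $C_1$. For large $C_1$ this proves (\ref{eq:sep}).

Split the leaves into $s$ groups of size $s^2$. Choose $I$ by picking one leaf from each group, uniformly and independently. We compare the resulting mixture law of the coins with their law under $M_0$. Under $M_0$, the likelihood ratios for changing the $n$ coins of one leaf from $r$ to $r/\lambda$ are independent across leaves. They have mean $1$ and second moment
$$B=\left(1+\frac{(r-r/\lambda)^2}{r(1-r)}\right)^n\leq e^{2nr(\lambda-1)^2}.$$
Thus the $\chi^2$-divergence of the mixture satisfies
$$1+\chi^2=\left(1+\frac{B-1}{s^2}\right)^s\leq e^{B/s}.$$
If $B\leq\sqrt s$, then $\chi^2<1$, and the total variation distance is at most $\frac12\sqrt{\chi^2}<\frac12$. By (\ref{eq:sep}), however, the estimator forces this distance to be at least $1-2\delta\geq\frac12$. So $B>\sqrt s$, and
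$$nr\geq\frac{\ln s}{4(\lambda-1)^2}\geq\frac{c\,\omega}{z^2+\eps^2}\geq c\min\{Q,\omega/\eps^2\}.$$
The minimum is at least $1$, so (\ref{eq:coins}) yields (\ref{eq:first}) for large $K$. As $K$ is universal and $h_0=\bar h/\sqrt K$, inequalities (\ref{eq:second}) and (\ref{eq:first}) prove the theorem.
\qed

\subsection{Lower bounds on individual chains}

\paragraph{Proof of Theorem \ref{thm:one}}
Consider the event $E=\{S\leq m,\;\hat\theta<2\theta(M)\}$. Under $M$ we have $\PP(S\leq m)\leq\delta+\PP(E)$. Under any $M'\in\Mirr$ with $\theta(M')\geq4\theta(M)$, the event $E$ has probability at most $\delta$.

(a) For a state $a\neq X_0$, let every row of $M_a$ be uniform on $[d]\setminus\{a\}$. The chain $(1-\zeta)M_a+\zeta M$ is irreducible for $\zeta\in(0,1)$, and its hitting time tends to infinity as $\zeta\to0$. Since $E$ depends on only $m$ steps, letting $\zeta\to0$ shows that $E$ has probability at most $\delta$ under $M_a$. The likelihood ratio of $M_a$ with respect to $M$ is $W_a=(\frac d{d-1})^m\mathbf 1\{T_a>m\}$. Under $M$, for $a\neq a'$,
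$$\E W_a^2=\left(\frac d{d-1}\right)^m\leq e^{m/(d-1)},\qquad\E W_aW_{a'}=\left(\frac{d(d-2)}{(d-1)^2}\right)^m\leq1.$$
The uniform mixture over $a\neq X_0$ therefore has $\chi^2\leq e^{m/(d-1)}/(d-1)$, and $\PP(E)\leq\delta+\frac12\sqrt{\chi^2}$ under $M$.

(b) Choose $x,a$ with $H(x,a)=h$ and start at $x$. By (P4), $\PP_x(T_a\leq m)\leq m/h$. Obtain $M'$ from $M$ by letting the chain stay at $a$ with probability $1-\zeta$ and otherwise follow $M(a,\cdot)$. Then $M'$ is irreducible, and $\theta(M')\geq1/\zeta\geq4\theta(M)$ for small $\zeta$. The two chains have the same law until $T_a$. Hence $\PP(E)\leq\delta+m/h$ under $M$.
\qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:res}}

This is the usual argument for the moments of a hitting time. Taking $t=0$ in the definition gives $\E Z\leq b$. For an integer $p\geq2$,
$$\E Z^p=p(p-1)\int_0^\infty t^{p-2}\,\E(Z-t)_+\,dt\leq p(p-1)b\int_0^\infty t^{p-2}\,\PP(Z>t)\,dt=pb\,\E Z^{p-1}.$$
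Thus $\E Z^p\leq p!\,b^{p-1}\E Z$. For $|\lambda|\leq1/(2b)$, summing the exponential series gives
$$\E e^{\lambda Z}\leq1+\lambda\E Z+2\lambda^2b\,\E Z\leq e^{\lambda\E Z+2\lambda^2b\,\E Z}.$$
The last assertion follows from the exponential Markov inequality for the sum of the $n$ copies, with $\lambda=\pm\beta/(2b)$.
\qed

\subsection{Proof of Lemma \ref{lem:conc}}

We may assume that $v>0$. Let $V(y,\bk)=\E_y\tau_\bk$. Let $\bk_t=((k_a-N_a(t))_+)_{a\in[d]}$ be the vector of visits still required from time $t$ on, and put $V_t=V(X_t,\bk_t)$. Then $\min\{t,\tau\}+V_t=\E[\tau\mid\F_t]$ is a uniformly integrable martingale, and $V_t=0$ exactly when $t\geq\tau$.

The function $V(y,\bk)$ is nondecreasing in $\bk$ and varies by at most $h$ in $y$. Therefore
\begin{equation}\label{eq:up}
V_t\leq V_s+h\qquad\text{for all }s\leq t.
\end{equation}
The vector $\bk_{t+1}$ is $\F_t$-measurable. For $t<\tau$, the number $V_t-1$ is an average over $y$ of the values $V(y,\bk_{t+1})$, one of which is $V_{t+1}$. Hence
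\begin{equation}\label{eq:down}
V_{t+1}\geq V_t-1-h\geq V_t-2h.
\end{equation}

Let $J=\lceil v/h\rceil$, and for $0\leq j\leq J$ let $\sigma_j=\min\{t\mid V_t\leq(v-jh)_+\}$. Then $0=\sigma_0\leq\cdots\leq\sigma_J=\tau$. By (\ref{eq:down}), $V_{\sigma_j}$ lies in the interval of length $2h$ whose right endpoint is $(v-jh)_+$. By (\ref{eq:up}), for $1\leq j\leq J$ and $t\geq\sigma_{j-1}$ we have $V_t\leq v-(j-2)h$. So on the event $\{\sigma_{j-1}\leq t<\sigma_j\}$, optional stopping gives
$$\E[\sigma_j-t\mid\F_t]=V_t-\E[V_{\sigma_j}\mid\F_t]\leq4h.$$
It follows that, conditionally on $\F_{\sigma_{j-1}}$, the duration $D_j=\sigma_j-\sigma_{j-1}$ has residual at most $4h$.

Write $\E'$ for the conditional expectation given $\F_{\sigma_{j-1}}$. The increment of the martingale between $\sigma_{j-1}$ and $\sigma_j$ is
$$\xi_j=(D_j-\E'D_j)+(V_{\sigma_j}-\E'V_{\sigma_j}).$$
Apply the Cauchy--Schwarz inequality, then Lemma \ref{lem:res} to the first summand and Hoeffding's lemma to the second. For $|\lambda|\leq1/(16h)$,
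$$\E'e^{\lambda\xi_j}\leq\left(e^{128\lambda^2h^2}\right)^{1/2}\left(e^{2\lambda^2h^2}\right)^{1/2}=e^{65\lambda^2h^2}.$$
Since $\tau-v=\sum_{j=1}^J\xi_j$ and $Jh\leq v+h$, we conclude that $\E_xe^{\lambda(\tau-v)}\leq e^{65\lambda^2h(v+h)}$. Taking $\lambda=\pm\beta/(65h)$ gives (\ref{eq:mgf}). Expanding both sides to second order at $\lambda=0$ gives the bound on the variance.
\qed

\subsection{Proof of Corollary \ref{cor:conc}}

By (\ref{eq:mgf}) and Markov's inequality, a time $\tau=\tau_\bk$ with mean $v$ satisfies
\begin{equation}\label{eq:tail}
\PP_x\big(|\tau-v|>\beta(v+h)+65hy/\beta\big)\leq2e^{-y}.
\end{equation}

(a) Condition on $X_t$ and apply (\ref{eq:tail}) with $v=f(X_t)\in[\theta-h,\theta]$.

(b) Put $\lambda=\beta/(65h)$ and $w=(1+\beta)(k/\pistar+2h)$. By (\ref{eq:mgf}), $\E e^{\lambda(\tau_i-w)}\leq1$ for each $i$. Jensen's inequality gives $\E\max_i\tau_i\leq w+\ln(p)/\lambda$. This implies the first assertion, as $4\leq6\ln2$. The upper bound in (\ref{eq:largek}) is the case of the $d$ times $T_a^{(k)}$. The lower bound holds because $\theta\geq(k-1)/\pistar$ and $1/\pistar\leq2h$, by (P1).

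(c) Let $j_\pm=\lceil(1\pm4\beta)m\pi(a)\rceil$. By (P1), the mean of $T_a^{(j_\pm)}$ is within $2h$ of $(1\pm4\beta)m$. By (\ref{eq:tail}), with probability at least $1-4e^{-y}$, for both signs,
$$\big|T_a^{(j_\pm)}-(1\pm4\beta)m\big|\leq3h+\tfrac32\beta m+65hy/\beta<4\beta m.$$
On this event $T_a^{(j_-)}<m<T_a^{(j_+)}$. Hence $j_-\leq N_a(m)\leq j_+-1$, as required.
\qed

\end{document}
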